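# Optimal Rates for Proximal Stochastic Gradient Methods with a Limited Number of Full Gradients in Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small $\operatorname{dist}(0,\partial F)$ can be made when $F$ is an expectation of smooth convex losses plus a convex regularizer, and a method may use $K$ sample gradients and $Q$ full gradients. Fang, Yang and Chen obtained the rate $O(K^{-1/2})$ with $Q$ proportional to $K$. We determine the optimal dimension-free rate as a function of both budgets, up to absolute constants. For every fixed $Q$ it is $\Theta(K^{-1+2^{-Q-1}})$. Thus $K^{-1/2}$ needs no full gradient, one full gradient gives $K^{-3/4}$, and two give $K^{-7/8}$. The rate $1/K$ needs $\log_2\log_2K+O(1)$ full gradients, and $Q$ proportional to $K$ gives $K^{-2}$. The upper bound is attained by a proximal method that stores a constant number of vectors. The lower bound holds for all randomized methods, even without a regularizer and with almost surely bounded noise.

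## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E_\xi[\Lambda(x;\xi)].\tag{1.1}$$
The losses $\Lambda(\cdot;\xi)$ are convex and $L$-smooth, and their gradients have variance at most $\sigma^2$. The regularizer $r$ is convex, and a minimizer lies within distance $R$ of the starting point.

Variance-reduced methods use two kinds of information: cheap sample gradients $\nabla\Lambda(x;\xi)$ and expensive full gradients $\nabla f(x)$. The PSGA method of Fang, Yang and Chen [6] evaluates a mini-batch at two points in each iteration, and takes a full gradient with probability $1/m$. Its rate theorem [6, Theorem 3.19] states that
$$\min_{k\le K}\mathbb E\operatorname{dist}(0,\partial F(x_k))=O(K^{-1/2}).$$

Without full gradients, Allen-Zhu [2] reached this rate up to logarithms by recursive regularization. For $r=0$, Foster et al. [7] improved his bound to $\widetilde O(LR/K^2+\sigma/\sqrt K)$. They also showed that a logarithmic loss is necessary when each sample is evaluated at only one point. Near-optimal bounds for stochastic monotone problems were recently given in [10, 17]. With full gradients alone, the optimal rate is $LR/Q^2$; see Lan, Ouyang and Zhang [11].

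With both oracles, Mahdavi, Zhang and Jin [13] obtained a function-value error $O(1/K)$ from $O(\log K)$ full gradients. For sums of $N$ terms, the accelerated methods of [12, 15] reduce the number of initial epochs to $O(\log\log N)$, again for function values. For the gradient norm of such sums, Zhou, Tian, So and Cheng [19] proved the complexity $O((N\log\kappa+\sqrt{N\kappa})\log\kappa)$, where $\kappa=LR/\varepsilon$.

These results do not say what a prescribed number of full gradients is worth. We answer this question for all integers $K,Q$ with
$$0\le Q<K,\qquad 0<\sigma\le LR\sqrt K.\tag{1.2}$$
Put
$$s=\frac{\sigma\sqrt K}{LR},\quad \bar s=\max\{s,1\},\quad Q_0=\big\lceil\log_2\log_2\max\{s,2\}\big\rceil,\quad P=1+\max\{Q-Q_0,0\},$$
and define
$$\mathcal E(K,Q)=\begin{cases}\dfrac{LR}{K^2}+\dfrac{\sigma}{\sqrt K}\Big(1+\log\dfrac1{sP}\Big),& sP<1,\\[3mm] \dfrac{LR}{KP}\;\bar s^{\,2^{-Q}},& sP\ge1.\end{cases}\tag{1.3}$$

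The paper makes three contributions.

- We give a method that uses $O(K)$ sample gradients and at most $Q$ full gradients. Its final point satisfies $\mathbb E\operatorname{dist}^2(0,\partial F(\hat x))=O(\mathcal E(K,Q)^2)$ (Theorem 3.9).
- We prove that every randomized method with budgets $K$ and $Q$ has worst-case error $\Omega(\mathcal E(K,Q))$ (Theorem 4.6). To our knowledge, no earlier lower bound for this problem counts the two oracles separately.
- In particular, a single full gradient already improves the rate of [6] polynomially. With as many full gradients as PSGA uses, the rate becomes $K^{-2}$ (Corollary 4.7).

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Algorithms

The method solves proximal subproblems whose regularization grows by a factor of four at each stage, following the recursive regularization of [2, 7, 11]. Full gradients are spent in the early, badly conditioned stages. Afterwards the gradient estimate is carried forward by sample differences, as in SARAH [14], and its error is treated as a linear perturbation of $F$. A related switch between solvers is used by Q. Zhou [20] for finite-sum monotone inclusions.

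**Table 1.** Rates with $K$ sample gradients, as $K\to\infty$.

| Method | Full gradients | Criterion | Rate |
|---|---|---|---|
| PSGA [6] | $\Theta(K)$ | subgradient, best iterate | $O(K^{-1/2})$ |
| Foster et al. [7] | $0$ | gradient, $r=0$ | $\widetilde O(K^{-1/2})$ |
| Mahdavi et al. [13] | $O(\log K)$ | function value | $O(K^{-1})$ |
| Zhou et al. [19] | $\Theta(K/N)$ | gradient, finite sum, $r=0$ | $\widetilde O(NK^{-2})$ |
| Algorithm 1 | any $Q\le Q_0$ | subgradient, final point | $\Theta(K^{-1+2^{-Q-1}})$ |
| Algorithm 1 | any $Q_0<Q<K$ | subgradient, final point | $\Theta\big(1/(K(Q-Q_0))\big)$ |

Two procedures solve the subproblems. In both, $h=r+\frac\lambda2\|\cdot-x\|^2$, and every step draws a fresh sample. Each minimization below is one proximal step for $r$. The first procedure is a dual-averaging form of accelerated stochastic approximation [8].

> **Procedure $\mathrm{SA}(x,\lambda,M)$.** Set $y_0=z_0=x$. For $k=1,\dots,M$, compute
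> $$w_k=\frac{(k-1)y_{k-1}+2z_{k-1}}{k+1},\qquad g_k=\nabla\Lambda(w_k;\xi_k),$$
> $$z_k=\arg\min_z\Big\{\frac{3L}2\|z-x\|^2+\sum_{i\le k}i\big(\langle g_i,z\rangle+h(z)\big)\Big\},\qquad y_k=\frac{(k-1)y_{k-1}+2z_k}{k+1}.$$
> Return $y_M$.

The second is an accelerated SVRG method of the type in [1, 18], with weights as in [12, 15].

> **Procedure $\mathrm{VR}(x,\lambda,y_0,B_0;M_1,\dots,M_q)$.** Set $z=x$. For $t=1,\dots,q$:
>
> 1. Put $\alpha=\sqrt{B_{t-1}/M_t}$, $\tau=1/(1+\alpha)$, $\eta=\alpha/(2L)$ and $B_t=B_{t-1}+\sqrt{M_tB_{t-1}}$.
> 2. Obtain an *anchor gradient* $d$, which is $\nabla f(y_{t-1})$ or an estimate of it.
> 3. Repeat $M_t$ times:
> $$w=\tau z+(1-\tau)y_{t-1},\qquad z\leftarrow\operatorname{prox}_{\eta h}\big(z-\eta[d+\nabla\Lambda(w;\xi)-\nabla\Lambda(y_{t-1};\xi)]\big).$$
> 4. Put $y_t=\tau\bar z+(1-\tau)y_{t-1}$, where $\bar z$ is the mean of the $M_t$ new values of $z$.
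>
> Return $y_q$.

Let $\operatorname{Diff}_M(y,w)$ be the mean of $\nabla\Lambda(y;\xi)-\nabla\Lambda(w;\xi)$ over $M$ fresh samples.

> **Algorithm 1.** Input: $x_{\rm in},L,R,\sigma,K,Q$.
>
> **Step 1.** Put $Q_1=\min\{Q,Q_0\}$, $\hat s=\bar s^{\,2^{-Q_1}}$, $P'=\lceil P/2\rceil$ and
> $$J=\lfloor\log_4(KP'/\hat s)\rfloor,\qquad \lambda_j=4^{j-J}L\ \ (j\le J),\qquad b_j=\lfloor2^{-j-1}P'\rfloor\ \ (j\ge0).$$
>
> **Step 2** (only if $sP<1$). Put $I=\lceil\log_4(1+\min\{1/(sP),K/P\})\rceil$ and $x_{-I}=x_{\rm in}$. For $j=-I,\dots,-1$, set
> $$x_{j+1}=\mathrm{SA}\big(x_j,\lambda_j,\lceil7(j+I+1)2^{J-j}+K/I\rceil\big).$$
>
> **Step 3** (only if $sP\ge1$). Put $q=Q_1+\lfloor P/2\rfloor$. Let $M_t=\lceil2^{t-Q_1}K\rceil$ for $t\le Q_1$, and $M_t=\lceil K/P\rceil$ for $t>Q_1$. With full gradients as anchor gradients, compute
> $$y_0=\mathrm{SA}(x_{\rm in},L\bar s/K,K),\qquad x_0=\mathrm{VR}(x_{\rm in},\lambda_{-1},y_0,K/\bar s;M_1,\dots,M_q).$$
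>
> **Step 4.** If $b_0\ge1$, set $d_0=\nabla f(x_0)$. Otherwise, if Step 3 was run with $q\ge1$, set $d_0=\nabla f(y_{q-1})+\operatorname{Diff}_K(x_0,y_{q-1})$, reusing the last anchor gradient. In the remaining case, let $d_0$ be the mean of $K$ fresh sample gradients at $x_0$.
>
> **Step 5.** For $j=0,\dots,J-1$, put
> $$q_j=\max\{b_j,1\},\qquad\theta_j=\frac1{40(j+1)^2},\qquad M^{(j)}=\Big\lceil\frac{4^{J-j}}{\theta_j^2q_j^2}\Big\rceil.$$
> Compute $x_{j+1}=\mathrm{VR}(x_j,\lambda_j,x_j,4^{J-j};M^{(j)},\dots,M^{(j)})$ with $q_j$ epochs. The first anchor gradient is $d_j$, and the others are full gradients. Then set
> $$d_{j+1}=\begin{cases}\nabla f(x_{j+1}),&b_{j+1}\ge1,\\ d_j+\operatorname{Diff}_{M^{(j)}}(x_{j+1},x_j),&b_{j+1}=0.\end{cases}$$
>
> **Step 6.** Return $\hat x=\operatorname{prox}_{r/L}(x_J-d_J/L)$.

By (1.2), $\hat s\le\bar s\le K$, so $J\ge0$. We also have $P\le K$ and $Q=Q_1+P-1$.

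## 3 Convergence Analysis

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

**Assumption 3.1.** The function $r$ is proper, closed and convex. The function $F$ has a minimizer $x^*$ with $\|x_{\rm in}-x^*\|\le R$.

**Assumption 3.2.** Every $\Lambda(\cdot;\xi)$ is convex with $L$-Lipschitz gradient, and $\mathbb E\nabla\Lambda(x;\xi)=\nabla f(x)$.

**Assumption 3.3.** $\mathbb E\|\nabla\Lambda(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

These assumptions hold throughout the section. Convexity of the losses is part of the problem description in [6] and is used in its Lemma 3.17. Unlike [6], we need neither almost surely bounded noise nor bounded subgradients of $r$. We use the proximal map of $r$ itself, whereas [6] also allows a surrogate.

**Definition 3.4.** For $0<\lambda\le L$, the *subproblem* $(x,\lambda,e)$ is to minimize
$$\Phi(y)=F(y)+\langle e,y\rangle+\tfrac\lambda2\|y-x\|^2.$$
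With $p$ its minimizer, put
$$\Delta(y)=\Phi(y)-\Phi(p),\qquad G=\lambda(x-p),\qquad\Gamma=2\lambda\Delta(x).$$

Optimality and strong convexity give
$$G-e\in\partial F(p),\qquad\Delta(y)\ge\tfrac\lambda2\|y-p\|^2,\qquad\|G\|^2\le\Gamma.\tag{3.1}$$
If $x=x_{\rm in}$ and $e=0$, then $\Phi(p)\le\Phi(x^*)$ gives $\|x-p\|\le R$.

Let $D(y,w)=f(y)-f(w)-\langle\nabla f(w),y-w\rangle$. Averaging the co-coercivity inequality of the losses gives
$$\mathbb E\|\nabla\Lambda(y;\xi)-\nabla\Lambda(w;\xi)\|^2\le2LD(y,w).\tag{3.2}$$
Since $-\nabla f(p)\in\partial(\Phi-f)(p)$, we have $D(y,p)\le\Delta(y)$. Applying (3.2) to $(y,p)$ and $(w,p)$ yields
$$\mathbb E\|\nabla\Lambda(y;\xi)-\nabla\Lambda(w;\xi)\|^2\le4L\big(\Delta(y)+\Delta(w)\big).\tag{3.3}$$

### 3.1 One stage

The first lemma links consecutive subproblems.

**Lemma 3.5.** Let $G,\Delta$ belong to $(x,\lambda,e)$, and let $\Gamma'$ belong to $(y,4\lambda,e')$, where $y\in\operatorname{dom}r$. Then
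$$\Gamma'\le\|G+e'-e\|^2+8\lambda\Delta(y).$$

*Proof.* By (3.1), the affine function $\ell(z)=F(p)+\langle G-e,z-p\rangle+\langle e',z\rangle$ lies below $F+\langle e',\cdot\rangle$. Its slope is $v=G+e'-e$. The optimal value of the second subproblem is therefore at least $\ell(y)-\|v\|^2/(8\lambda)$. Moreover,
$$F(y)+\langle e',y\rangle-\ell(y)=\Delta(y)-\tfrac\lambda2\|y-p\|^2\le\Delta(y).$$
Combine the two bounds and multiply by $8\lambda$. ∎

The next two lemmas are standard in form. We prove them to fix the constants.

**Lemma 3.6.** For the subproblem $(x,\lambda,0)$, the output of $\mathrm{SA}(x,\lambda,M)$ satisfies
$$\mathbb E\Delta(y_M)\le\frac{3L\|x-p\|^2}{M^2}+\frac{4\sigma^2}{\lambda M}.$$

*Proof.* Put $A_k=k(k+1)/2$, $\zeta_k=g_k-\nabla f(w_k)$ and
$$\psi_k(z)=\tfrac{3L}2\|z-x\|^2+\sum_{i\le k}i\big[f(w_i)+\langle g_i,z-w_i\rangle+h(z)\big].$$
The point $z_k$ minimizes $\psi_k$. Strong convexity of $\psi_{k-1}$ gives
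$$\psi_k(z_k)\ge\psi_{k-1}(z_{k-1})+\tfrac{3L+\lambda A_{k-1}}2\|z_k-z_{k-1}\|^2+k\big[f(w_k)+\langle g_k,z_k-w_k\rangle+h(z_k)\big].$$
Since $y_k-w_k=(k/A_k)(z_k-z_{k-1})$, smoothness and convexity give
$$A_k\Phi(y_k)\le A_{k-1}\Phi(y_{k-1})+k\big[f(w_k)+\langle\nabla f(w_k),z_k-w_k\rangle+h(z_k)\big]+L\|z_k-z_{k-1}\|^2,$$
where $A_0\Phi(y_0)$ is read as $0$. Now $L+\lambda A_{k-1}\ge\lambda k^2/4$. Hence step $k$ increases $A_k\Phi(y_k)-\psi_k(z_k)$ by at most
$$-k\langle\zeta_k,z_k-w_k\rangle-\tfrac{\lambda k^2}8\|z_k-z_{k-1}\|^2\le-k\langle\zeta_k,z_{k-1}-w_k\rangle+\tfrac2\lambda\|\zeta_k\|^2.$$
The last inner product has mean zero. Therefore
$$A_M\mathbb E\Phi(y_M)\le\mathbb E\psi_M(p)+\frac{2M\sigma^2}\lambda\le A_M\Phi(p)+\frac{3L}2\|x-p\|^2+\frac{2M\sigma^2}\lambda.$$
Divide by $A_M\ge M^2/2$. ∎

**Lemma 3.7.** Suppose that $y_0\in\operatorname{dom}r$ and that the anchor gradients in $\mathrm{VR}$ are $\nabla f(y_{t-1})+e$ for a fixed $e$. Then, for the subproblem $(x,\lambda,e)$ and all $t\le q$,
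$$B_t\,\mathbb E\Delta(y_t)\le B_0\Delta(y_0)+L\|x-p\|^2.$$

*Proof.* Absorb $\langle e,\cdot\rangle$ into $f$, which does not change $D$. Consider one inner step $z\to z^+$ with anchor $y=y_{t-1}$. Write the gradient estimate as $\nabla f(w)+\zeta$. Conditionally on the past, $\mathbb E\zeta=0$, and $\mathbb E\|\zeta\|^2\le2LD(y,w)$ by (3.2).

For $y^+=\tau z^+ +(1-\tau)y$, smoothness and the proximal inequality give
$$\Phi(y^+)\le f(w)+\tau\langle\nabla f(w),z^+-z\rangle+\tfrac{L\tau^2}2\|z^+-z\|^2+\tau h(z^+)+(1-\tau)h(y),$$
$$\langle\nabla f(w)+\zeta,z^+-p\rangle+h(z^+)-h(p)\le\tfrac1{2\eta}\big(\|z-p\|^2-\|z^+-p\|^2-\|z^+-z\|^2\big).$$
Since $\tau(p-z)=\tau(p-w)+(1-\tau)(y-w)$, we also have
$$f(w)+\tau\langle\nabla f(w),p-z\rangle\le\tau f(p)+(1-\tau)\big(f(y)-D(y,w)\big).$$
The parameters satisfy $2L\tau\eta=1-\tau$, so $L\tau^2/2\le\tau/(4\eta)$. Combining the three inequalities with Young's inequality gives
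$$\Delta(y^+)\le(1-\tau)\big(\Delta(y)-D(y,w)\big)+\tau\eta\|\zeta\|^2-\tau\langle\zeta,z-p\rangle+\tfrac\tau{2\eta}\big(\|z-p\|^2-\|z^+-p\|^2\big).$$
In expectation, $(1-\tau)D(y,w)$ absorbs $\tau\eta\|\zeta\|^2$. After multiplying by $\alpha(1+\alpha)$ we obtain
$$\alpha(1+\alpha)\mathbb E\Delta(y^+)+L\,\mathbb E\|z^+-p\|^2\le\alpha^2\Delta(y)+L\|z-p\|^2.$$
Sum over the epoch, using convexity of $\Delta$ and the identities $M_t\alpha^2=B_{t-1}$ and $M_t\alpha(1+\alpha)=B_t$. It follows that $B_t\mathbb E\Delta(y_t)+L\,\mathbb E\|z-p\|^2$ does not increase from one epoch to the next. ∎

### 3.2 Convergence rate

Put $e_j=d_j-\nabla f(x_j)$ for $j\ge0$, and $e_j=0$ for $j<0$. When Step 3 is run, put $x_{-1}=x_{\rm in}$. The symbols $p_j,\Delta_j,G_j,\Gamma_j$ refer to the subproblem $(x_j,\lambda_j,e_j)$.

Each increment $e_{j+1}-e_j$ is either zero or has mean zero given everything computed up to $x_{j+1}$. Lemma 3.5 thus gives
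$$\mathbb E\Gamma_{j+1}\le\mathbb E\|G_j\|^2+\mathbb E\|e_{j+1}-e_j\|^2+8\lambda_j\mathbb E\Delta_j(x_{j+1}).\tag{3.4}$$
We will also use
$$\prod_{i\ge1}\Big(1+\frac1{2i^2}\Big)\le3,\qquad\lambda_{-1}\le\frac{L\hat s}{KP'}\le\frac{2L\hat s}{KP}.\tag{3.5}$$

**Lemma 3.8.** Steps 2–4 use $O(K)$ sample gradients, and $\mathbb E\Gamma_0+\mathbb E\|e_0\|^2\lesssim\mathcal E(K,Q)^2$.

*Proof.* **Case 1: $sP<1$.** Here $\hat s=1$ and $4^{J+I}\le4KP(1+K/P)\le8K^2$. Step 2 therefore costs at most $28\cdot2^{J+I}+K+I\lesssim K$. By (3.5),
$$\|G_{-I}\|\le\lambda_{-I}R\le\frac{8LR}{KP}\max\Big\{sP,\frac PK\Big\}=8\max\Big\{\frac\sigma{\sqrt K},\frac{LR}{K^2}\Big\}.$$
For $-I\le j<0$, Lemma 3.6 gives
$$8\lambda_j\mathbb E\Delta_j(x_{j+1})\le\frac{\mathbb E\|G_j\|^2}{2(j+I+1)^2}+\frac{32\sigma^2I}K.$$
Also $\mathbb E\|e_0\|^2\le\sigma^2/K$. Iterating (3.4) with (3.1) and (3.5), we get
$$\mathbb E\Gamma_0\le3\big(\|G_{-I}\|^2+32\sigma^2I^2/K\big)+\sigma^2/K.$$
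The claim follows because $I\le2(1+\log\frac1{sP})$.

**Case 2: $sP\ge1$.** The cost is $O(K)$, because $\sum_tM_t\le3K+Q$. Put $\varepsilon_1=LR\hat s/(KP)$. If $Q\ge Q_0$, then $\hat s\le2$, and otherwise $\hat s=\bar s^{\,2^{-Q}}$. Hence $\varepsilon_1\le2\mathcal E(K,Q)$.

Let $\Phi',\Delta'$ belong to $(x_{\rm in},\lambda',0)$, where $\lambda'=L\bar s/K\in[\lambda_{-1},L]$. Then
$$\Delta_{-1}(y_0)\le\Phi'(y_0)-F(x^*)\le\Delta'(y_0)+\lambda'R^2/2.$$
Lemma 3.6 gives $\mathbb E\Delta_{-1}(y_0)\le8LR^2\bar s/K$. By Lemma 3.7,
$$\mathbb E\Delta_{-1}(y_t)\le9LR^2/B_t\qquad(0\le t\le q).\tag{3.6}$$

We next bound the weights. From $B_t\ge\sqrt{M_tB_{t-1}}$, induction gives
$$K/B_t\le2^{Q_1-t+2}\,\bar s^{\,2^{-t}}\qquad(0\le t\le Q_1).\tag{3.7}$$
If $P\ge2$, then $\hat s\le2$, so $B_{Q_1}\ge K/8$. For $t>Q_1$ we then have $M_t\le9B_{t-1}$, which implies $\sqrt{B_t}\ge\sqrt{B_{t-1}}+\sqrt{M_t}/3$. There are at least $P/3$ such epochs. Together with (3.7) for $P=1$, this shows that
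$$B_q\ge KP/(81\hat s).$$
By (3.5) and (3.6), $\|G_{-1}\|\le2\varepsilon_1$ and $\lambda_{-1}\mathbb E\Delta_{-1}(x_0)\lesssim\varepsilon_1^2$.

It remains to bound $e_0$.

- If $P\ge3$, then $b_0\ge1$ and $e_0=0$.
- If $q=0$, then $Q=0$ and $\mathbb E\|e_0\|^2\le\sigma^2/K=\varepsilon_1^2$.
- If $P\le2$ and $q\ge1$, then (3.7) gives $B_{q-1}\ge K/(8\hat s^2)$. By (3.3) and (3.6), $\mathbb E\|e_0\|^2\le72L^2R^2/(KB_{q-1})\lesssim\varepsilon_1^2$.

Now apply (3.4) with $j=-1$. ∎

**Theorem 3.9.** Under Assumptions 3.1–3.3 and (1.2), Algorithm 1 uses at most $Q$ full gradients and $O(K)$ sample gradients and proximal steps. Its output satisfies
$$\mathbb E\operatorname{dist}^2(0,\partial F(\hat x))\lesssim\mathcal E(K,Q)^2.$$

*Proof.* **Step 1: the error of the stages.** Fix $0\le j<J$ and put $\kappa_j=L/\lambda_j=4^{J-j}$. If $q_j\ge2$, then $e_j=0$. So all anchor gradients of stage $j$ have the same error $e_j$, and Lemma 3.7 applies conditionally on the past.

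The final weight of the stage is at least $q_j\sqrt{M^{(j)}\kappa_j}\ge\kappa_j/\theta_j$. Also $L\|x_j-p_j\|^2\le2\kappa_j\Delta_j(x_j)$. Thus
$$\mathbb E\Delta_j(x_{j+1})\le3\theta_j\,\mathbb E\Delta_j(x_j).$$
If $b_{j+1}\ge1$, then $e_{j+1}=e_j=0$. Otherwise $q_j=1$ and $M^{(j)}\ge\kappa_j/\theta_j^2$, so (3.3) gives
$$\mathbb E\|e_{j+1}-e_j\|^2\le\frac{4L(1+3\theta_j)}{M^{(j)}}\mathbb E\Delta_j(x_j)\le8\theta_j^2\,\mathbb E\Gamma_j.$$
By (3.4), $\mathbb E\Gamma_{j+1}\le(1+20\theta_j)\mathbb E\Gamma_j$. Using (3.5) and the orthogonality of martingale increments, we obtain
$$\mathbb E\Gamma_j\le3\,\mathbb E\Gamma_0\quad(0\le j\le J),\qquad\mathbb E\|e_J\|^2\le\mathbb E\|e_0\|^2+\mathbb E\Gamma_0.\tag{3.8}$$

**Step 2: the output.** Since $\lambda_J=L$, we have $p_J=\operatorname{prox}_{r/L}(x_J-(\nabla f(p_J)+e_J)/L)$. Nonexpansiveness gives $\|\hat x-p_J\|\le\|x_J-p_J\|$, so $L\|\hat x-x_J\|\le2\|G_J\|$. The vector
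$$L(x_J-\hat x)+\nabla f(\hat x)-\nabla f(x_J)-e_J$$
belongs to $\partial F(\hat x)$ and has norm at most $4\|G_J\|+\|e_J\|$. The error bound follows from (3.1), (3.8) and Lemma 3.8.

**Step 3: the cost.** Steps 4 and 5 of the algorithm use at most $\sum_jb_j\le P'-1$ new full gradients. The total is at most $Q_1+\lfloor P/2\rfloor+P'-1=Q$.

Since $q_j\ge2^{-j-2}P'$ and $4^J\le KP'$, stage $j$ uses at most
$$4q_jM^{(j)}\le4q_j+16K2^{-j}\theta_j^{-2}$$
sample gradients. As $\sum_jq_j\le P'+J\lesssim K$, the sum over all stages is $O(K)$. ∎

**Remark 3.10.** Run the algorithm with $K=2^i$ for all large $i$. The bounds of Theorem 3.9 are summable, so $\operatorname{dist}(0,\partial F)\to0$ almost surely along the outputs. Since $\partial F$ has a closed graph, every limit point is then optimal. The almost sure optimality statement of [6] is thus recovered even with $Q=0$.

## 4 Lower Bounds

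An algorithm may be randomized and may query any point. A sample call returns $\Lambda(x;\xi)$ and $\nabla\Lambda(x;\xi)$ for a fresh or previously drawn $\xi$. A full call returns $f(x)$ and $\nabla f(x)$. Our instances have $r=0$ and $x_{\rm in}=0$, and $\xi$ is uniform on $\{1,\dots,N\}$.

We use several known devices: smoothed maxima of affine functions [9], direct sums of randomly rotated functions [16], robust zero-chains [4], and a wall that hides the function far from the origin [3, 5]. The two main constructions are a chain that produces the logarithm in (1.3), and a lock that costs the algorithm one full gradient to open.

Fix $K\ge1$ and $\varepsilon>0$. A *$Q$-strategy of radius $Z$* is a deterministic method whose queries and output have norm at most $Z$. It makes at most $K$ *single queries*, each evaluating a component of its choice with its gradient. It also makes at most $Q$ *full queries*, each evaluating all components and their gradients at one point.

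**Definition 4.1.** The tuple $(Q,\ell,\rho,G,E)$ is *hard with $N$ components* if, for all $Z,\eta>0$, there are a deterministic function $\Lambda_0$ and random functions $\Lambda_1,\dots,\Lambda_N$ on some $\mathbb R^n$ with the following properties. Here $f=\frac1N\sum_{i=1}^N\Lambda_i$.

- **(H1)** All $N+1$ functions are convex, $\ell$-smooth and $G$-Lipschitz. They satisfy $0\le\Lambda_0\le\Lambda_i$ and $\Lambda_i(0)\le E$. The function $f$ has a minimizer of norm at most $\rho$.
- **(H2)** For each fixed $x$ with $\|x\|\le Z$, we have $\max_i\Lambda_i(x)\le\Lambda_0(x)+E$ with probability at least $1-\eta$.
- **(H3)** The output of each $Q$-strategy of radius $Z$ satisfies $\|\nabla f(\hat x)\|\ge\varepsilon$ with probability at least $1-\eta$.

For $Q=-1$, condition (H3) is dropped.

Hardness is preserved when $G$ or $E$ increases, when $Q$ decreases, and when all components are repeated equally often.

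We repeatedly use the following fact. Let $v_1,\dots,v_k$ be a uniformly random orthonormal system in $\mathbb R^d$. Reveal some of its vectors, possibly adaptively, and let $y$ be determined by them. If $v$ is a combination of the others with a given coefficient vector of norm at most one, then rotation invariance and Chebyshev's inequality give
$$\mathbb P\big(|\langle v,y\rangle|>t\mid\text{revealed vectors}\big)\le\frac{\|y\|^2}{t^2(d-k)}.\tag{4.1}$$

### 4.1 A long chain with large subgradients

**Lemma 4.2.** Let $S\ge4$ and $p\ge1$ be integers. Put
$$T=S^2p,\qquad\nu=Sp,\qquad\gamma=\frac1{4\sqrt p},\qquad V=3\nu2^{5S}.$$
There is a convex $2$-Lipschitz function $\varphi:\mathbb R^T\to[0,\infty)$ such that:

(a) $\varphi(-V\mathbf 1)=0$, and $\varphi\le V$ on $[-1,1]^T$;

(b) if $1\le t\le T$ and $|y_j|\le1$ for all $j\ge t$, then every $g\in\partial\varphi(y)$ satisfies $g_{>t}=0$ and $\|g\|\ge\gamma$.

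*Proof.* Think of $S$ reservoirs controlled by one valve. A *plan* consists of valve openings $g_j$, contents $c_{k,j}$ and outflows $o_{k,j}$, all in $[0,1]$, for $1\le k\le S$ and $1\le j\le T$. With $h_{k,j}=c_{k,j}-o_{k,j}$, we require
$$h_{k,j}\ge0,\qquad o_{k,j}\le g_j,\qquad c_{k,j+1}\le h_{k,j}+\frac1\nu\sum_{l<k}h_{l,j}\quad(j<T).\tag{4.2}$$
The plans form a polytope. A plan is *admissible* if $\|g_{<\tau}\|\le\gamma$ and $g_{>\tau}=0$ for some $\tau\in\{1,\dots,T\}$.

Put $w_{k,j}=V2^{-k}(1-2/\nu)^j$. Since $(1-2/\nu)^T\ge2^{-4S}$, we have $w_{k,j}\ge3\nu$. Also $\sum_kw_{k,j}\le V$. Define
$$\varphi(y)=\max_{\text{admissible plans}}\Big\{\sum_jg_j(y_j-2)+\sum_{k,j}w_{k,j}o_{k,j}\Big\}.$$
This is a maximum of affine functions over a compact set, with slopes of norm at most $2$. The zero plan shows $\varphi\ge0$. At $y=-V\mathbf1$, no plan has positive value. Now let $y$ and $t$ be as in (b).

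**Step 1: every maximizing plan has $g_{>t}=0$.** Suppose not. Then $\|g_{<t}\|\le\gamma$ by admissibility. Put $U_j=\sum_kw_{k,j}h_{k,j}$. Since $\sum_{k>l}w_{k,j}\le w_{l,j}$, condition (4.2) gives
$$\sum_kw_{k,j+1}o_{k,j+1}+U_{j+1}\le(1-2/\nu)(1+1/\nu)U_j\le(1-1/\nu)U_j.$$
So the outflows after time $t$ earn at most $(1-1/\nu)U_t$ in total.

Let $h^*=\max_kh_{k,t}$. Change the plan by emptying every reservoir at time $t$, replacing $g_t$ by $\min\{1,g_t+h^*\}$, and setting all later variables to zero. The new plan is admissible. Its value exceeds the old one by at least
$$U_t/\nu-3h^*+\sum_{j>t}g_j.$$
This is positive because $U_t\ge3\nu h^*$, a contradiction. Taking $t=1$ also proves $\varphi\le V$ on $[-1,1]^T$.

**Step 2: small openings cannot drain the reservoirs.** Every $g\in\partial\varphi(y)$ is a convex combination of slopes of maximizing plans. The same combination of the plans is a plan $(g,c,o)$ with value $\varphi(y)$ and $g_{>t}=0$. Suppose that $\|g\|<\gamma$.

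Keep $g$ and $o$, and replace the contents by the largest possible ones:
$$c_{k,1}=1,\qquad c_{k,j+1}=\min\Big\{1,\ h_{k,j}+\frac1\nu\sum_{l<k}h_{l,j}\Big\}.$$
By induction no content decreases, so this is still a plan with the same value.

Fix $j<T$. The indices $k$ with $\sum_{l<k}h_{l,j}<\nu g_j$ form an initial segment, on which the $h_{k,j}$ sum to at most $\nu g_j+1$. Outside the segment, $c_{k,j+1}\ge c_{k,j}$. Inside it, $c_{k,j}^2-c_{k,j+1}^2\le2g_jh_{k,j}+g_j^2$. Hence
$$\sum_kc_{k,j}^2-\sum_kc_{k,j+1}^2\le2g_j(\nu g_j+1)+Sg_j^2\le3\nu g_j^2+2g_j.$$
Summing over $j<t$ gives
$$\sum_kc_{k,t}^2\ge S-3\nu\gamma^2-2\gamma\sqrt T=5S/16.$$

Thus $c_{k,t}\ge1/2$ for some $k$, whereas $o_{k,t}\le g_t\le1/4$. Increase $g_t$ and $o_{k,t}$ by $1/4$, and set all later contents to zero. The resulting plan is admissible, and its value is at least $\varphi(y)+(w_{k,t}-3)/4>\varphi(y)$. This contradiction proves (b). ∎

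**Lemma 4.3.** Let $S\ge4$ and $1\le p\le K$ be integers, and let $\varepsilon\le2^{-8S}/(Kp)$. Then $(p-1,1,1,G,2\varepsilon)$ is hard with $N=\lceil4K/(S^2p)\rceil\le K$ components, for some $G\le12\varepsilon\sqrt K$. If $N\ge2$, then $G\le32\varepsilon\sqrt K/S$.

*Proof.* Let $\tilde\varphi(y)=\min_w\{\varphi(w)+2\|w-y\|^2\}$, with $\varphi$ from Lemma 4.2. This function is convex, $4$-smooth and $2$-Lipschitz, and $0\le\tilde\varphi\le\varphi$. Its gradient at $y$ is a subgradient of $\varphi$ at a point within distance $1/2$.

On the convex set $\{y:|y_j|\le1/2\text{ for }j\ge t\}$, the gradient of $\tilde\varphi$ therefore has norm at least $\gamma$ and vanishes beyond coordinate $t$. On this set, the value does not depend on $y_{>t}$. Neither does the gradient, since a supporting hyperplane at one such point also supports at the others.

For $x=(x^1,\dots,x^N)\in(\mathbb R^d)^N$, put $\Lambda_0=0$ and
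$$\Lambda_i(x)=ab\,\tilde\varphi(U_i^\top x^i/b),\qquad a=4\varepsilon\sqrt{2Np},\qquad b=\frac1{V\sqrt{TN}}.$$
The $U_i$ are independent uniformly random $d\times T$ matrices with orthonormal columns.

The point with blocks $-bVU_i\mathbf1$ minimizes $f$ and has norm $1$. Since $NT\le4K+S^2p\le2^{S+1}K$, the smoothness constant is
$$4a/b=48\sqrt2\cdot2^{5S}\varepsilon pNT\le2^{8S}\varepsilon Kp\le1.$$
The Lipschitz constant $G=2a$ satisfies the stated bounds, because $N\le8K/T$ when $N\ge2$. Also $abV=4\sqrt2\,\varepsilon/S\le2\varepsilon$. Lemma 4.2(a) now gives (H1) and, with (4.1), gives (H2) for large $d$.

For (H3), say that component $i$ *sees* the single queries with index $i$, all full queries, and the output. Condition on the other matrices, and let $u_1,\dots,u_T$ be the columns of $U_i$. Consider a modified run in which the $t$-th point seen by $i$ is answered with $u_{t+1},\dots,u_T$ replaced by zero. In this run, the $t$-th point depends only on $u_1,\dots,u_{t-1}$.

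By (4.1), with probability tending to one as $d\to\infty$, the $t$-th point satisfies $|\langle u_j,x^i\rangle|\le b/2$ for all $t\le j\le T$. The convergence is uniform over strategies. On this event, induction shows that the modified and true runs agree up to the $T$-th point seen by $i$. Hence $\|\nabla\Lambda_i\|\ge a\gamma$ at the first $T$ such points. Take a union bound over $i$.

At least $N/2$ components receive fewer than $T/2$ single queries. Each of them sees fewer than $T/2+p\le T$ points. Their gradients lie in different blocks, so
$$\|\nabla f(\hat x)\|\ge\frac{a\gamma\sqrt{N/2}}N=\varepsilon.\qquad∎$$

### 4.2 A lock that costs one full gradient

For convex functions $A,A'$ and $W>0$, define the smoothed maximum
$$A\vee_WA'=\max_{0\le\theta\le1}\big\{(1-\theta)A+\theta A'-W\theta^2/2\big\}.$$
It is convex and at least $A$. Its gradient is $(1-\theta)\nabla A+\theta\nabla A'$, where $\theta$ is $(A'-A)/W$ clipped to $[0,1]$. Consequently, if $A$ and $A'$ are $\ell$-smooth, then
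$$A\vee_WA'\ \text{ is }\ \big(\ell+\sup\|\nabla A'-\nabla A\|^2/W\big)\text{-smooth}.\tag{4.3}$$
Write $H(t)=0\vee_1t$.

The lock hides a given instance until a new variable is aligned with a secret direction. That direction is spread over all components, so $K$ single queries reveal too little of it.

**Lemma 4.4.** Let $Q\ge-1$, $N\ge256K$, $0<\delta\le1$ and $E\ge\max\{\varepsilon,1/N\}$. Suppose that
$$E':=2^{26}\delta^{-8}NE^2\le N.$$
If $(Q,\ell,\rho,\sqrt E,E)$ is hard with $N$ components, then so is $(Q+1,\ell+\delta,\rho+\delta,\sqrt{E'},E')$.

*Proof.* Take a family $(\Lambda_i)$ for the first tuple, with radius $Z$ and a small failure probability $\eta_0$. Independently, draw a uniformly random orthonormal system $v_1,\dots,v_N$ in $\mathbb R^d$. For a new variable $z\in\mathbb R^d$, put
$$y=\frac z\delta,\quad a=\sqrt{1+\|y\|^2},\quad u=\frac1{\sqrt N}\sum_iv_i,\quad W=\frac{16E}\delta,\quad\omega=\frac{288NW}{\delta^3}\ge8.$$
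Let $A_0=\Lambda_0(x)+W(a-1)$ and $A_i=\Lambda_i(x)+W(8\langle u,y\rangle-2)$. Define
$$\Lambda_0'=144W(a-1)+A_0,$$
$$\Lambda_i'=144W(a-1)+72\,\omega W\,H\Big(1-\frac{\sqrt N\langle v_i,y\rangle}\omega\Big)+A_0\vee_WA_i,$$
and let $f'$ be the mean of $\Lambda'_1,\dots,\Lambda'_N$.

Call the lock *closed* at $(x,z)$ if $8\langle u,y\rangle\le a$ and $\max_i\Lambda_i(x)\le\Lambda_0(x)+E$. Then $A_i\le A_0$, so every $A_0\vee_WA_i$ has the value and gradient of $A_0$.

Call the lock *open* if $8\langle u,y\rangle\ge3a$. Then $A_i\ge A_0+W$ for all $i$, so $\nabla_xf'(x,z)=\nabla f(x)$.

**Step 1: if $\|\nabla_zf'(x,z)\|<\varepsilon$, then $\|z\|\le\delta$ and the lock is open.** Put
$$\theta_i=H'\big(1-\sqrt N\langle v_i,y\rangle/\omega\big),\qquad\tilde u=N^{-1/2}\sum_i\theta_iv_i.$$
We have $\|\tilde u\|\le1$. Since $1-\theta_i\le\sqrt N|\langle v_i,y\rangle|/\omega$, we also have $\|\tilde u-u\|\le\|y\|/\omega$.

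The $y$-gradient of each smoothed maximum $A_0\vee_WA_i$ has norm at most $8W$, and $\|\nabla_yf'\|\le\delta\varepsilon\le W$. Dividing $\nabla_yf'$ by $72W$ gives
$$\|2y/a-\tilde u\|\le1/8.$$
Hence $\|y\|/a\le9/16$, which implies $\|y\|\le1$. It follows that $\|2y/a-u\|\le1/4$, and so $8\langle u,y\rangle\ge3a$.

**Step 2: (H1) and (H2).** Convexity and $0\le\Lambda_0'\le\Lambda_i'$ follow from the definitions. By (4.3), the smoothness constant of $\Lambda_i'$ is at most
$$\frac{144W}{\delta^2}+\frac{72NW}{\omega\delta^2}+\Big(\ell+\frac W{\delta^2}+\frac{81W^2/\delta^2+4E}W\Big)=\ell+\frac\delta2+\frac{226W}{\delta^2}\le\ell+\delta.$$
The last step uses $E\le2^{-13}\delta^4$, which follows from $E'\le N$. The Lipschitz constant is at most
$$\sqrt E+(152+72\sqrt N)W/\delta\le1313\sqrt N\,E/\delta^2\le\sqrt{E'}.$$
Both bounds also cover $\Lambda_0'$. At the origin, $\Lambda_i'\le36\omega W+E\le E'$.

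Let $x^*$ minimize $f$ with $\|x^*\|\le\rho$, and let $z^*$ minimize the coercive function $f'(x^*,\cdot)$. By Step 1, $\|z^*\|\le\delta$ and $\nabla f'(x^*,z^*)=0$. This proves (H1).

At a fixed point of norm at most $Z$, take $d$ large and $\eta_0$ small. With probability as close to one as we wish, the lock is closed and $\sqrt N|\langle v_i,y\rangle|\le\omega$ for all $i$. Then $\Lambda_i'-\Lambda_0'\le108\,\omega W\le E'$, which is (H2).

**Step 3: (H3).** Run a $(Q+1)$-strategy with *simulated answers*, in which $A_0\vee_WA_i$ is replaced by $A_0$. Stop when it names its first full query or its output. At most $K+1$ points are named.

These points are independent of the family $(\Lambda_i)$. Each depends only on the $v_i$ whose indices belong to the set $\mathcal I$ of previously queried indices. Since $|\mathcal I|\le N/256$,
$$\langle u,y\rangle\le\frac{\|y\|}{16}+\Big\langle N^{-1/2}\sum_{i\notin\mathcal I}v_i,\ y\Big\rangle.$$
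By (4.1) with $t=1/16$ and by (H2) for the inner family, the lock is closed at all these points, except with probability at most
$$(K+1)\Big(\eta_0+\frac{256Z^2}{\delta^2(d-N)}\Big).$$
On this event the simulated answers are the true ones, including the answer to the first full query. If no full query is made, the lock is closed at the output, and Step 1 gives $\|\nabla f'\|\ge\varepsilon$ there. This settles the case $Q=-1$.

For $Q\ge0$, fix the $v_i$ and define a $Q$-strategy for the inner family. It runs the given strategy with simulated answers up to and including the first full query. It computes each later answer from one inner query of the same type, and outputs the $x$-part of the result.

On the event above, this reproduces the true run. If $\|\nabla f'(\hat x,\hat z)\|<\varepsilon$, then Step 1 gives $\|\nabla f(\hat x)\|<\varepsilon$. By (H3) for the inner family, this has probability at most $\eta_0$. Taking $\eta_0$ small and $d$ large completes the proof. ∎

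### 4.3 The matching lower bound

We first remove the restriction on the size of the queries.

**Lemma 4.5.** Let $(Q,2,2,G,E)$ be hard with $N$ components, where $Q\ge0$. In some dimension, every randomized algorithm with budgets $K,Q$ has an instance with $L=3$ and $R=2$ on which the gradient at its output has norm at least $\varepsilon/5$ with probability at least $1/2$. The gradient noise is at most $4G$ almost surely, and is zero if $N=1$.

*Proof.* Condition (H3) implies $G\ge\varepsilon$. Put $D=\max\{2,9G,15E/\varepsilon\}$, so that $E\le GD$. Take a family with $Z=8D$ and $\eta=1/2$. Define
$$w(x)=2G\sqrt{D^2+\|x\|^2}-6GD,\qquad\tilde\Lambda_i=\Lambda_i\vee_{GD}w,$$
and let $\tilde f$ be the mean of the $\tilde\Lambda_i$. These functions are convex and $2G$-Lipschitz, and they are $3$-smooth by (4.3).

For $\|x\|\le2D$ we have $w<0$, so $\tilde\Lambda_i=\Lambda_i$ near $x$. In particular, the minimizer is preserved.

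For $\|x\|\ge8D$ we have $w-\Lambda_i\ge G\|x\|-6GD-E\ge GD$. There $\tilde\Lambda_i=w-GD/2$ is known in advance, and $\|\nabla\tilde f\|\ge G\ge\varepsilon$.

For $\|x\|\ge2D$, let $\bar\theta$ be the mean weight of $\nabla w$ in the gradients $\nabla\tilde\Lambda_i(x)$. Convexity gives $\langle\nabla\Lambda_i(x),x/\|x\|\rangle\ge-E/D$, while $\langle\nabla w(x),x/\|x\|\rangle\ge G$. Thus $\|\nabla\tilde f(x)\|\ge\bar\theta G-E/D$, and
$$\|\nabla f(x)\|\le\|\nabla\tilde f(x)\|+3G\bar\theta\le4\|\nabla\tilde f(x)\|+\varepsilon/5.$$
So $\|\nabla f(x)\|\ge\varepsilon$ implies $\|\nabla\tilde f(x)\|\ge\varepsilon/5$ at every $x$.

Now fix the random seed of the algorithm and its sample indices. It becomes a $Q$-strategy of radius $Z$ for $(\Lambda_i)$: queries outside the ball are answered from $w$, and an output outside the ball is replaced by $0$. Condition (H3) and Fubini's theorem give a realization of the family with the stated property. ∎

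**Theorem 4.6.** There is an absolute constant $c>0$ such that the following holds under (1.2), in a suitable dimension. For every randomized algorithm with at most $K$ sample calls and $Q$ full calls, there is an instance satisfying Assumptions 3.1–3.3 on which
$$\mathbb P\big(\|\nabla F(\hat x)\|\ge c\,\mathcal E(K,Q)\big)\ge\tfrac12.$$
The instance has $r=0$ and $\|\nabla\Lambda(x;\xi)-\nabla f(x)\|\le\sigma$ for all $x$ and $\xi$.

*Proof.* Rescale so that $L=3$ and $R=2$. Then $\sigma=6s/\sqrt K$. By Lemma 4.5, it suffices to find a hard tuple $(Q,2,2,G,E)$ with $\varepsilon\gtrsim\mathcal E(K,Q)$, and with $4G\le\sigma$ or $N=1$.

**Step 1: $sP<1$.** Here $P=Q+1$. Lemma 4.3 with $S=4$ and $p=K$ has $N=1$ and allows $\varepsilon=2^{-32}/K^2$. This gives the first term of (1.3).

For the second term, take
$$p=P,\qquad S=4+\Big\lfloor\frac19\log_2\frac1{sP}\Big\rfloor,\qquad\varepsilon=\frac{2^{-36}Ss}K.$$
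Then $\varepsilon KP\le2^{-36}\,2^S\,2^{-9(S-4)}=2^{-8S}$, so Lemma 4.3 applies. Either $N=1$ or $4G\le128\varepsilon\sqrt K/S\le\sigma$. Finally, $\varepsilon\gtrsim(\sigma/\sqrt K)(1+\log\frac1{sP})$. Use whichever of the two families has the larger $\varepsilon$.

**Step 2: iterating the lock.** Suppose that $(Q',1,1,\sqrt{E_0},E_0)$ is hard with $N\ge256K$ components, that $E_0\ge\max\{\varepsilon,1/N\}$, and that
$$(2^{42}NE_0)^{2^k}\le s^2.\tag{4.4}$$
Put $E_j=2^{26+8j}NE_{j-1}^2$. The numbers $2^{8j+42}NE_j$ are at least one and are squared at each step. By (4.4) and $s\le K$, we get $E_j\le s^2/N\le N$ for all $j\le k$.

Lemma 4.4 therefore applies with $\delta=2^{-j}$ for $j=1,\dots,k$. It shows that $(Q'+k,2,2,\sqrt{E_k},E_k)$ is hard. Moreover $4\sqrt{E_k}\le4s/\sqrt N\le\sigma$.

**Step 3: $sP\ge1$ and $\bar s^{\,2^{-Q}}\ge2^{42}$.** Start from the zero functions, with
$$Q'=-1,\qquad N=256K,\qquad\varepsilon=E_0=2^{-42}s^{2^{-Q}}/N.$$
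Condition (4.4) holds with $k=Q+1$, and $\varepsilon\gtrsim\mathcal E(K,Q)$.

**Step 4: $sP\ge1$ and $\bar s^{\,2^{-Q}}<2^{42}$.** Now $\mathcal E(K,Q)\lesssim1/(KP)$. Put
$$k=\max\{\min\{Q,Q_0\}-6,\,0\},\qquad p=Q-k+1.$$
Then $P\le p\le\min\{P+6,K\}$. Apply Lemma 4.3 with $S=4$ and $\varepsilon=2^{-32}/(Kp)\gtrsim\mathcal E(K,Q)$.

If $k=0$, we are done, since $4G\le48\varepsilon\sqrt K\le1/(P\sqrt K)\le\sigma$.

If $k\ge1$, repeat the components so that $256K\le N\le257K$. Put $E_0=1/N$, which is at least $\max\{2\varepsilon,G^2\}$. Since $k\le Q_0-6$ and $2^{Q_0-1}<\log_2s$, we have $42\cdot2^k\le2\log_2s$. This is (4.4), and Step 2 gives hardness for $p-1+k=Q$ full queries. ∎

Multiplying $K$ by a constant changes $s$ by a constant factor and changes $Q_0$ and $P$ by bounded amounts. The two expressions in (1.3) are comparable when $sP$ is of order one. Hence $\mathcal E(K,Q)$ changes only by a constant factor, and Theorems 3.9 and 4.6 match.

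**Corollary 4.7.** Fix $L,R,\sigma>0$ and let $K\to\infty$. The optimal dimension-free rate for $\mathbb E\operatorname{dist}(0,\partial F(\hat x))$ behaves as follows.

(a) For fixed $Q$, it is of order $(LR)^{1-2^{-Q}}\sigma^{2^{-Q}}K^{-1+2^{-Q-1}}$.

(b) It is $O(1/K)$ if and only if $Q\ge\log_2\log_2K-O(1)$.

(c) For $Q=\lfloor K/m\rfloor$ with fixed $m\ge2$, it is of order $mLR/K^2$.

*Proof.* For large $K$ we have $2\le s\le K$ and $Q_0=\log_2\log_2K+O(1)$. Substitute in the second line of (1.3). ∎

## 5 Conclusion

Formula (1.3) gives the optimal trade-off between sample gradients and full gradients for problem (1.1). The rate $K^{-1/2}$ of [6] is attainable without any full gradient. Each of the first $Q_0\approx\log_2\log_2K$ full gradients halves the remaining gap to the exponent $1$. After that, the error is inversely proportional to the number of additional full gradients.

Algorithm 1 takes $L$, $R$, $\sigma$ and the budgets as input, so it does not have the adaptive step size of PSGA. The lower bound uses high dimension, and the constants have not been optimized. We leave open whether the same trade-off can be reached without knowing the problem parameters.
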